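# Linearization of Constrained Complex Linear Equations in the $L_\infty$ Norm: A Corrected Error Theorem With a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit's 1983 report replaces a constrained complex Chebyshev problem by a linear program that uses $p$ equally spaced directions. Its main theorem asserts that the two optimal values agree within the factor $\sec(\pi/p)$, and bounds the residuals at the solution of the linear program. The asserted upper bound on the optimal value is false, even in one of the report's own examples, so the theorem cannot be proved as stated. All its other assertions, and a corrected form of the false one, are derived here from one elementary identity. For a feasible problem, the original bound is shown to hold for every choice of phases in the data if and only if the constraints do not raise the optimal value. When a strictly feasible point is known, a sharp additive bound of order $p^{-2}$ is available instead.

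## I. Introduction

A Chebyshev solution of a complex linear system makes the largest residual as small as possible in magnitude. This note concerns the error committed when such a solution, subject to magnitude constraints, is computed by linear programming. That error is the subject of the main theorem of Streit's report [1, Theorem 2]. One inequality in that theorem is false, and what is proved below is therefore a corrected version.

The data are matrices $A\in\mathbb C^{n\times m}$ and $B\in\mathbb C^{n\times \ell}$, with columns $A_j$ and $B_j$, complex numbers $f_j,g_j,a_k$, and positive numbers $c_j,d_k$. The unknown $z\in\mathbb C^n$ is a row vector. We call all the numbers $zA_j-f_j$, $zB_j-g_j$ and $z_k-a_k$ *residuals*, and define the convex functions

$$F(z)=\max_j|zA_j-f_j|,\qquad G(z)=\max_{j,k}\left\{\frac{|zB_j-g_j|}{c_j},\ \frac{|z_k-a_k|}{d_k}\right\}.$$

**Problem.**

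$$\text{minimize } F(z)\quad\text{subject to } G(z)\le 1. \tag{1}$$

Fix an integer $p\ge3$, and put

$$\Theta=\{2\pi k/p:\ 0\le k<p\},\qquad s=\sec(\pi/p),\qquad |u|_\Theta=\max_{\theta\in\Theta}\operatorname{Re}(ue^{-i\theta}).$$

The report uses $p=4,8,16,\dots$. Define $F_\Theta$ and $G_\Theta$ by the formulas for $F$ and $G$, with $|\cdot|_\Theta$ in place of $|\cdot|$.

**Linearized Problem.**

$$\text{minimize } F_\Theta(z)\quad\text{subject to } G_\Theta(z)\le 1. \tag{2}$$

As in [1, Theorem 2], we assume throughout that (1) is feasible. Let $z''$ solve (1), with value $\varepsilon''$, and let $z'$ solve (2), with value $\varepsilon'$. In this notation, the assertions (14)–(17) of that theorem are

$$\varepsilon'\le\varepsilon'',\qquad F(z')\le s\varepsilon',\qquad G(z')\le s, \tag{3}$$

together with

$$\varepsilon''\le s\varepsilon'. \tag{4}$$

Inequality (4) is the false one; see section IV. Its derivation in [1] uses the step $\varepsilon''\le F(z')$. But $\varepsilon''$ is the minimum of $F$ only over the set $G\le1$, and $z'$ need not lie in that set.

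The correction is to allow for the enlargement of the constraints. For $t\ge1$ let

$$E(t)=\min\{F(z):\ G(z)\le t\}.$$

The minimum is taken over a nonempty compact set, and $E(1)=\varepsilon''$.

**Theorem 1.** *Let (1) be feasible and $p\ge3$. Then the three inequalities (3) hold, and*

$$E(s)\le s\varepsilon'. \tag{5}$$

**Proof.** The quantity $\operatorname{Re}(ue^{-i\theta})=|u|\cos(\arg u-\theta)$ is largest at the angle $\theta\in\Theta$ nearest to $\arg u$. Writing $\delta(u)$ for the angular distance between the two, with $\delta(0)=0$, we have

$$|u|_\Theta=|u|\cos\delta(u),\qquad 0\le\delta(u)\le\pi/p. \tag{6}$$

Hence $F_\Theta\le F\le sF_\Theta$ and $G_\Theta\le G\le sG_\Theta$. The left inequalities make $z''$ feasible for (2) with value at most $\varepsilon''$, so $\varepsilon'\le\varepsilon''$. The right inequalities give $F(z')\le s\varepsilon'$ and $G(z')\le s$, and these imply (5). ∎

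Thus (4) is true whenever $E(s)=E(1)$. It is also true whenever $z'$ happens to be feasible for (1), since then $\varepsilon''\le F(z')\le s\varepsilon'$.

The comparison $|u|_\Theta\le|u|\le s|u|_\Theta$ and the error bound for unconstrained problems are due to Streit and Nuttall [2], [3], as recorded in [1]. Earlier, Barrodale, Delves and Mason [4] used a linear problem to obtain approximations within a factor $\sqrt2$ of best. Theorem 1 rests on the same comparison, and the simplification is a modest one. Identity (6) replaces the separate Cauchy–Schwarz and polygon arguments of [1], and all three kinds of residual are treated at once. The identity also displays the case of equality, which is used in section II.

Placing a linear program between a conic problem and its relaxation, as Theorem 1 does, is the formulation used by Ben-Tal and Nemirovski [5]. The device in section III, moving toward a strictly feasible point, is standard and underlies Robinson's error bound [6]. I know of no earlier statement of Theorem 2 below, or of the failure of (4). I have not seen the text of the journal version [7], so the correction refers only to the report [1].

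## II. Dependence of the linearized problem on phase

This section shows that (5) cannot be improved for any feasible problem without regard to the phases of its data. It also determines when (4) holds for all phases.

Let $\alpha_j,\beta_j,\gamma_k$ be complex numbers of modulus one. A *rephasing* of the problem keeps $c$ and $d$ and replaces the other data by

$$\tilde A_{kj}=\frac{\alpha_jA_{kj}}{\gamma_k},\quad \tilde f_j=\alpha_jf_j,\quad \tilde B_{kj}=\frac{\beta_jB_{kj}}{\gamma_k},\quad \tilde g_j=\beta_jg_j,\quad \tilde a_k=\gamma_ka_k.$$

At the point $\tilde z$ with $\tilde z_k=\gamma_kz_k$, the new residuals are

$$\alpha_j(zA_j-f_j),\qquad \beta_j(zB_j-g_j),\qquad \gamma_k(z_k-a_k).$$

Each residual can therefore be rotated independently of the others. A rephasing merely rewrites problem (1). It changes neither $E(t)$ nor the unconstrained value $\varepsilon_0=\inf_z F(z)$. It may, however, change $\varepsilon'$.

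**Theorem 2.** *Let (1) be feasible, and fix $p\ge3$.*

*i. Some rephasing gives equality in (5).*

*ii. Inequality (4) holds for every rephasing if and only if $\varepsilon''=\varepsilon_0$.*

**Proof.** Let $y$ attain $E(s)$, and rephase so that every nonzero residual at $\tilde y$ has argument $\pi/p$. By (6), the rephased problem has

$$G_\Theta(\tilde y)=G(y)/s\le1,\qquad F_\Theta(\tilde y)=E(s)/s.$$

Its linearized value thus satisfies $s\varepsilon'\le E(s)$. With (5), this proves (i).

If $\varepsilon''=\varepsilon_0$, then $\varepsilon''\le E(s)\le s\varepsilon'$ for every rephasing. Otherwise choose $v$ with $F(v)<\varepsilon''$. For small $\tau>0$, the point $(1-\tau)z''+\tau v$ has $G\le s$ by continuity and $F<\varepsilon''$ by convexity. Hence $E(s)<\varepsilon''$, and the rephasing in (i) violates (4). ∎

## III. Error of the linearized problem for large p

Inequality (5) concerns enlarged constraints. An upper bound on $\varepsilon''$ itself can be computed from any point that satisfies the original constraints strictly.

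**Theorem 3.** *Let $p\ge3$, and suppose that $\rho=G(z^0)<1$ for some $z^0\in\mathbb C^n$. Put*

$$\lambda=\frac{s-1}{s-\rho},\qquad \hat z=(1-\lambda)z'+\lambda z^0.$$

*Then $\hat z$ is feasible for (1), and*

$$\varepsilon'\le\varepsilon''\le F(\hat z)\le(1-\lambda)s\varepsilon'+\lambda F(z^0). \tag{7}$$

**Proof.** We have $0<\lambda<1$. Convexity and (3) give $G(\hat z)\le(1-\lambda)s+\lambda\rho=1$, so $\hat z$ is feasible and $\varepsilon''\le F(\hat z)$. The remaining inequalities follow from (3) and the convexity of $F$. ∎

Example 2 shows that $\varepsilon''$ can equal the right side of (7) for every $p\ge3$ and every $\rho\in[0,1)$. Since $(1-\lambda)s=1-\lambda\rho\le1$, it follows from (7) that, for fixed data,

$$0\le\varepsilon''-\varepsilon'\le\frac{\sec(\pi/p)-1}{1-\rho}\,F(z^0)=O(p^{-2}). \tag{8}$$

If the bounds $|z_k-a_k|\le d_k$ are the only constraints, one may always take $z^0=a$. Then $\rho=0$, and (7) gives

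$$\varepsilon'\le\varepsilon''\le\varepsilon'+\bigl(1-\cos(\pi/p)\bigr)F(a).$$

## IV. Examples

**Example 1** is Example 2 of [1], with $p=4$. Put $w=-1+i$. The data are

$$A=\begin{bmatrix}1&1&1&0.5&2\\-2&0&3&-1&1\end{bmatrix},\qquad B=\begin{bmatrix}2&2\\2&-4\end{bmatrix},\qquad f=(w,\ w,\ 0.5i,\ 0,\ w),$$

with $g=a=0$, $c_1=c_2=\sqrt2$ and $d_1=d_2=0.4$. Here $s=\sqrt2$ and $|u|_\Theta=\max(|\operatorname{Re}u|,|\operatorname{Im}u|)$. At $z=(0.4w,\,0)$,

$$zB=(0.8w,\ 0.8w),\qquad zA-f=(-0.6w,\ -0.6w,\ -0.4-0.1i,\ 0.2w,\ -0.2w).$$

This point is feasible for (2), and shows that $\varepsilon'\le0.6$.

Problem (1) is feasible, since $G(0)=0$. At each of its feasible points, the second column of $A$ gives $F(z)\ge|z_1-w|\ge\sqrt2-0.4$. Consequently

$$\varepsilon''\ge\sqrt2-0.4>1>0.6\sqrt2\ge s\varepsilon',$$

contrary to (4). The values $\varepsilon''=\sqrt2-0.4$ and $\varepsilon'=0.6$ are both printed in [1, section V and Table 4].

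**Example 2** has one unknown: minimize $|z-f|$ subject to $|z|\le1$. In the notation of (1), $A=B=c=d=1$ and $g=a=0$. Take any $p\ge3$, and let $f=Re^{i\pi/p}$ with $R\ge s$.

Then $\varepsilon''=R-1$ and $E(s)=R-s$. The point $z=se^{i\pi/p}$ is feasible for (2), by (6). For $R=s$ this gives

$$\varepsilon'=0<\varepsilon''.$$

Hence no finite factor depending only on $p$ can replace $s$ in (4).

For general $R\ge s$, write the objective residual as $f-z$, which is a rephasing with $\alpha_1=-1$. At $z=se^{i\pi/p}$ its linearized absolute value is $(R-s)/s$, so $s\varepsilon'=R-s$ by (5). With $z^0=\rho e^{i\pi/p}$, the right side of (7) is

$$(1-\lambda)(R-s)+\lambda(R-\rho)=R-1=\varepsilon''.$$

Thus Theorem 3 is sharp.

**Example 3** shows that, for fixed data, increasing $p$ need not restore (4). Minimize $|z-f|$ subject to $|z|\le1$, where $f=\frac32e^{2\pi i/3}$. Then $\varepsilon''=\frac12$.

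Let $p=2^K$ with $K\ge2$, and put $x=\pi/p$. Since $p$ is even and $p/3$ is at distance $1/3$ from the nearest integer, $\delta(f)=\delta(-f)=2x/3$. The point $z=\sec(2x/3)\,e^{2\pi i/3}$ has $|z|_\Theta=1$ and $|z|<\frac32$. By (6),

$$\varepsilon'\le\tfrac32\cos(2x/3)-1=\tfrac12-3\sin^2(x/3)<\tfrac12-\sin^2(x/2)=\varepsilon''/s.$$

The strict inequality holds because $\sin(x/3)\ge\frac23\sin(x/2)>0$, by concavity. This one strictly feasible problem therefore violates (4) for all of $p=4,8,16,\dots$.

**Example 4** shows that the order $p^{-2}$ in (8) can fail without strict feasibility. Minimize $|z-i|$ subject to $|z+1|\le1$ and $|z-1|\le1$. The only feasible point is $0$, so $\varepsilon''=1$.

Let $p\ge4$ be even, and put $x=\pi/p$ and $z=i\tan x$. Then $z+1=se^{ix}$ and $z-1=se^{i(\pi-x)}$, and both have linearized absolute value $1$. Thus $\varepsilon'\le|z-i|=1-\tan x$, and

$$\varepsilon''-\varepsilon'\ge\tan(\pi/p)>\pi/p.$$

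## V. Concluding remarks

The failure of (4) does not affect the simplex algorithm of [1] as a method for solving (2). Nor does it affect the use of the main theorem in the proof of [1, Theorem 5], which needs only the residual bounds in (3).

What is lost is the guarantee that $p$ alone fixes the relative accuracy of the optimal value. That guarantee holds when the constraints do not raise the optimal value. In every other feasible problem it fails for a suitable choice of phases. If a strictly feasible point is known, Theorem 3 still turns the output of the linear program into a feasible vector and a computable interval containing the true optimal value.

## Bibliography

1. R. L. Streit, *Solution of Systems of Complex Linear Equations in the $L_\infty$ Norm With Constraints on the Unknowns*, Technical Report 6913, Naval Underwater Systems Center, 18 April 1983.

2. R. L. Streit and A. H. Nuttall, "Linear Chebyshev complex function approximation and an application to beamforming" (title as cited in [1]), *J. Acoust. Soc. Amer.*, Vol. 72, 1982, pp. 181–190.

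3. R. L. Streit and A. H. Nuttall, "A note on the semi-infinite programming approach to complex approximation," *Math. Comp.*, Vol. 40, 1983, pp. 599–605.

4. I. Barrodale, L. M. Delves and J. C. Mason, "Linear Chebyshev approximation of complex-valued functions," *Math. Comp.*, Vol. 32, 1978, pp. 853–863.

5. A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, Vol. 26, 2001, pp. 193–205.

6. S. M. Robinson, "An application of error bounds for convex programming in a linear space," *SIAM J. Control*, Vol. 13, 1975, pp. 271–273.

7. R. L. Streit, "Solution of systems of complex linear equations in the $l_\infty$ norm with constraints on the unknowns," *SIAM J. Sci. Statist. Comput.*, Vol. 7, 1986, pp. 132–149.
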